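\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title[Centered determinantal weights along quadratic polynomials]{Centered determinantal weights along quadratic polynomials: the $L^1$ ergodic theorem and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\xi_n)$ be the indicator sequence of the stationary determinantal point process on $\Z$ with symbol $f:\T\to[0,1]$ and density $\sigma\in(0,1)$, and let $P$ be a non-constant integer polynomial with $P(\N)\subset\N$. Fan, Fan and Qiu proved that, almost surely, the sums $\sum_{n<N}(\xi_n-\sigma)g(T^{P(n)}x)$ are $o(N)$ almost everywhere, for every measure-preserving system and every $g\in L^r$ with $r>1$. For $\deg P\le2$ we prove that they are $o(N^{1/r})$ whenever $g\in L^r$ and $1\le r<2$. This rate is optimal, and it includes the endpoint $r=1$, where unweighted averages along the squares can diverge. For $\deg P\ge3$ we obtain $o(N)$ for $g\in L\log\log L$ and leave the case of $L^1$ open.
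\end{abstract}

\maketitle

\section{Introduction}

Fix a Borel function $f:\T=\R/\Z\to[0,1]$ whose integral $\sigma$ lies in $(0,1)$. Let $\X$ be the stationary determinantal point process on $\Z$ with symbol $f$, defined on a probability space $(\Omega,\mathcal A,\PP)$. Thus the variables $\xi_n=\one_{\{n\in\X\}}$ satisfy
\[
\E(\xi_{n_1}\cdots\xi_{n_k})=\det\big(\widehat f(n_i-n_j)\big)_{1\le i,j\le k}
\]
whenever $n_1,\dots,n_k$ are distinct. Write $\N=\{0,1,2,\dots\}$ and $w_n=\xi_n-\sigma$. Fan, Fan and Qiu \cite[Proposition 3.4]{FFQ} showed that these bounded weights are sub-Gaussian:
\begin{equation}\label{SG}
|w_n|\le1,\qquad \E\exp\Big(\sum_n v_nw_n\Big)\le\exp\Big(\sum_n v_n^2\Big)
\end{equation}
for every finitely supported real sequence $(v_n)_{n\in\N}$. Our upper bounds use no other property of $\X$.

By a \emph{system} $(X,\mathcal B,\nu,T)$ we mean a probability space with a measure-preserving map, not necessarily invertible. A polynomial $P\in\Z[x]$ is \emph{admissible} if $\deg P\ge1$ and $P(\N)\subset\N$. For a sequence $(a_n)$ in $\N$ put
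\[
S_Ng(x)=\sum_{n=0}^{N-1}w_n(\omega)\,g(T^{a_n}x),\qquad S_N^*g=\max_{1\le M\le N}|S_Mg|.
\]
When a polynomial $P$ is given, we take $a_n=P(n)$. The pointwise ergodic theorem of \cite[Theorem 3.1]{FFQ} provides a single event of probability one on which, for all admissible $P$, all systems and all $g\in L^r(\nu)$ with $r>1$,
\begin{equation}\label{old}
\frac1N S_Ng\longrightarrow0\qquad\text{$\nu$-a.e.}
\end{equation}
For $\deg P\ge2$, the restriction $r>1$ enters through \cite{Fan} from the maximal inequality of Bourgain \cite{Bourgain}. That inequality has no weak type $(1,1)$ counterpart: Buczolich and Mauldin \cite{BM} found integrable functions whose averages along the squares diverge.

Our main result (Theorem \ref{main}) is that \eqref{old} nevertheless holds for all $g\in L^1(\nu)$ when $P$ is quadratic. More generally, almost surely, for all admissible $P$ with $\deg P\le2$ and all systems,
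\begin{equation}\label{new}
\frac1{N^{1/r}}S_Ng\longrightarrow0\quad\text{$\nu$-a.e.}\qquad(1\le r<2,\ g\in L^r(\nu)).
\end{equation}
This is the Marcinkiewicz--Zygmund rate for sums of independent variables. It cannot be improved, and \eqref{new} is false for $r=2$ (Proposition \ref{optimal}). We deduce it from the following inequality (Theorem \ref{maximal}), valid almost surely for the same polynomials and for $1<p<2$:
\begin{equation}\label{kolm}
\nu\{S_N^*g>t\}\le C\,N\int\min\Big(1,\frac{|g|}{t}\Big)^p d\nu\qquad(N\ge1,\ t>0).
\end{equation}
Here $C$ depends only on $\omega$, $P$ and $p$.

For admissible polynomials of any degree, a simpler argument gives \eqref{old} for $g\in L\log\log L$. For $g\in L^1$ it gives \eqref{old} in logarithmic mean (Theorem \ref{alldegrees}). We do not know whether \eqref{old} itself holds on $L^1$ when $\deg P\ge3$.

The closest earlier work is that of Burstein, Catani and Krause \cite{BCK}. They proved the $L^1$ ergodic theorem along Bernoulli random sequences of quadratic growth; LaVictoire \cite{LaV} had treated growth exponents below $2$. Their key estimate \cite[Proposition 5.2]{BCK} concerns a kernel $Z$ made of independent signs placed on about $N$ points of a cyclic group of size about $N^2$, where every non-zero difference occurs $O(\log^2N)$ times. It says that $\|Z*\one_E\|_2^2\le CN|E|$ for all sets with $|E|\le N(\log N)^{100}$, with high probability. It is proved by replacing $E$ with a small random sample. Our Proposition \ref{square} is a variant of this estimate, and the sampling strategy in its proof is theirs.

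Such an estimate controls $S_N$ for one value of $N$. In \cite{BCK,LaV} this is enough, because the averages are positive and so dyadic values of $N$ control all the others. Here positivity would lead back to the unweighted averages along the squares, which can diverge. The Rademacher--Menshov method, in turn, loses powers of $\log N$, and \eqref{kolm} allows no such loss. The main new step is to run that method on partitions which depend on both the set $E$ and the base point. An entropy argument shows that a small deterministic family of partitions serves all the relevant sets $E$ (Lemma \ref{models}). To our knowledge, \eqref{new} is new for quadratic polynomials even when the $\xi_n$ are independent.

Throughout, $[N]=\{0,\dots,N-1\}$, and the constant $C$ may change from line to line.

\section{Polynomials of arbitrary degree}

\subsection{Convergence in $L\log\log L$}
We begin with what can be obtained from exponential sums alone.

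\begin{theorem}\label{alldegrees}
Almost surely, the following holds for every admissible $P$, every system and every $g\in L^1(\nu)$. For $\nu$-almost every $x$,
\[
S_Ng(x)=o(N\log\log N)\qquad\text{and}\qquad
\lim_{N\to\infty}\frac1{\log N}\sum_{M=1}^N\frac1M\,\frac{|S_Mg(x)|}{M}=0 .
\]
If moreover $\int|g|\log\log(e^e+|g|)\,d\nu<\infty$, then $S_Ng(x)=o(N)$ for $\nu$-almost every $x$.
\end{theorem}

We need a standard $L^2$ estimate; compare \cite{CC} and \cite[Theorem 3.3]{FFQ}.

\begin{lemma}\label{L2}
Suppose that the real random variables $w_n$ satisfy \eqref{SG} and that $a_n=O(n^D)$ for an integer $D\ge1$. Almost surely there is $C_\omega$ such that, for every system, every $g\in L^2(\nu)$ and every $N\ge2$,
\[
\|S_N^*g\|_2^2\le C_\omega N(\log N)^3\|g\|_2^2 .
\]
\end{lemma}

\begin{proof}
For an interval $I\subset[N]$ let $W_I(\theta)=\sum_{n\in I}w_ne^{2\pi ia_n\theta}$. Applying \eqref{SG} and Markov's inequality to the real and imaginary parts, we get
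\[
\PP\big(|W_I(\theta)|>K\sqrt{|I|\log N}\big)\le4N^{-K^2/8}.
\]
Take $K^2=8(D+6)$, and sum over the at most $N^2$ intervals and the $N^{D+2}$ multiples $\theta\in\T$ of $N^{-D-2}$. The total is at most $4N^{-2}$. Since $\|W_I'\|_\infty=O(N^{D+1})$, the Borel--Cantelli lemma gives, almost surely,
\[
\|W_I\|_\infty^2\le C_\omega|I|\log N\qquad(N\ge2,\ I\subset[N]).
\]
The map $g\mapsto g\circ T$ is an isometry of $L^2(\nu)$. By the spectral theorem, the sum $S_Ig=\sum_{n\in I}w_n\,g\circ T^{a_n}$ therefore has norm at most $\|W_I\|_\infty\|g\|_2$.

By monotonicity we may assume $N=2^k$. Each $[M]$ with $M\le N$ is a disjoint union of dyadic intervals of distinct lengths. Hence
\[
S_N^*g\le\sum_{b=0}^k\Big(\sum_{I\subset[N]\text{ dyadic},\,|I|=2^b}|S_Ig|^2\Big)^{1/2}.
\]
Each of the $k+1$ terms has norm at most $(C_\omega N\log N)^{1/2}\|g\|_2$.
\end{proof}

The next proof splits $g$ according to its height. This is a familiar device near $L^1$; see Seeger, Tao and Wright \cite{STW} and Christ \cite{Christ}.

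\begin{proof}[Proof of Theorem \ref{alldegrees}]
Take $\omega$ such that Lemma \ref{L2} holds for each of the countably many admissible $P$. For $k\ge1$ write $g=g_k'+g_k''+g_k'''$, where the three terms are the restrictions of $g$ to
\[
\{|g|>2^k\},\qquad\{2^kk^{-3}<|g|\le2^k\},\qquad\{|g|\le2^kk^{-3}\}.
\]
Put $F_k=2^{-k}S_{2^k}^*g$, and define $F_k',F_k'',F_k'''$ in the same way from the three terms. Then $F_k\le F_k'+F_k''+F_k'''$. Summing geometric series, and using Lemma \ref{L2} in the second line, we obtain
\begin{align*}
\sum_k\nu\{F_k'\ne0\}&\le\sum_k2^k\nu\{|g|>2^k\}\le2\|g\|_1,\\
\sum_k\|F_k'''\|_2^2&\le C\sum_k2^{-k}k^3\int_{\{|g|\le2^kk^{-3}\}}|g|^2d\nu\le C\|g\|_1 .
\end{align*}
So $F_k'+F_k'''\to0$ almost everywhere.

For the middle term we use $\|F_k''\|_1\le\|g_k''\|_1$. Let $K(v)=\{k\ge1:2^kk^{-3}<v\le2^k\}$. If this set is non-empty and $k_0$ is its least element, then $k_0\le C\log(e+v)$, and $2^{k-k_0}<k^3$ for every $k\in K(v)$. Therefore $|K(v)|\le C\log(k_0+1)$, and so
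\[
|K(v)|\le C\log\log(e^e+v),\qquad\sum_{k\in K(v)}\frac1{\log(k+1)}\le C .
\]
If $g\in L\log\log L$, the first bound gives $\sum_k\|F_k''\|_1<\infty$. Thus $F_k\to0$ almost everywhere, which is the last assertion.

If only $g\in L^1$, the second bound gives $\sum_kF_k''/\log(k+1)<\infty$ almost everywhere. Hence $F_k=o(\log k)$ and, by Kronecker's lemma, $\sum_{k\le K}F_k=o(K)$. This proves the other two assertions, because
\[
\sum_{M\le2^K}M^{-2}|S_Mg|\le|S_1g|+2\sum_{k=1}^KF_k.\qedhere
\]
\end{proof}

\subsection{Some remarks}
For comparison, we list what is known for some other weights.
\begin{itemize}
\item For centered i.i.d.\ weights in $L\log L$, Cuny \cite{Cuny} proved universal convergence of the weighted one-sided ergodic Hilbert transform for $g\in L\log L$. His method extends to subsequences of small growth.
\item For bounded independent centered weights and times of polynomial growth, Cohen and Cuny \cite[Theorem 1.2]{CC} obtain the rate $N^{1/r}$ multiplied by a power of $\log N$, for $g\in L^r$ and $1\le r\le2$. Ernst and Schneider \cite[Theorem 3.2]{ES} lowered this power for $r=2$.
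\item For polynomial phase weights along the squares, divergence in $L^1$ can occur; see Buczolich and Eisner \cite{BE}.
\end{itemize}

\section{Pointwise ergodic theorem with optimal rate}

\begin{theorem}\label{main}
There is an event $\Omega_0$ of probability one such that the following holds for $\omega\in\Omega_0$. Let $P$ be admissible of degree $1$ or $2$, and let $1\le r<2$. Then, for every system and every $g\in L^r(\nu)$,
\[
\lim_{N\to\infty}\frac1{N^{1/r}}\sum_{n=0}^{N-1}(\xi_n(\omega)-\sigma)\,g(T^{P(n)}x)=0
\]
for $\nu$-almost every $x$ and in $L^r(\nu)$. Moreover, with $C=C(\omega,P,r)$,
\begin{equation}\label{weak}
\nu\Big\{\sup_{N\ge1}N^{-1/r}|S_Ng|>\lambda\Big\}\le C\lambda^{-r}\|g\|_r^r\qquad(\lambda>0).
\end{equation}
\end{theorem}

The property of these polynomials that matters is that their differences are evenly spread. For distinct integers $a_0,\dots,a_{N-1}$, with $N\ge2$, let
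\[
\rho_N=\max_{h\ne0}\#\{(i,j)\in[N]^2:a_i-a_j=h\}.
\]
Note that $1\le\rho_N\le N$. From now on we fix
\[
\eta=1/100.
\]

\begin{theorem}\label{maximal}
Let $(w_n)$ be real random variables satisfying \eqref{SG}. Let $(a_n)$ be a strictly increasing sequence in $\N$ such that
\begin{equation}\label{spread}
\rho_N\,a_N=O(N^{2+\varepsilon})\qquad\text{for some }0\le\varepsilon<\eta.
\end{equation}
Then almost surely, for every $p\in(1,2)$, there is a constant $C$ such that \eqref{kolm} holds for all systems, all $g\in L^1(\nu)$, all $N\ge1$ and all $t>0$.
\end{theorem}

Theorem \ref{maximal} rests on the following statement about finite sets of integers, which is proved in Sections \ref{sec-square} and \ref{sec-models}.

\begin{proposition}\label{finite}
There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, let $a_0,\dots,a_{N-1}$ be distinct integers, and let $(w_n)$ be real random variables satisfying \eqref{SG}. With probability at least $1-N^{-2}$, for all $E\subset[N^3]$ with $\rho_N|E|\le N^{1+\eta}$ and all $L\ge1$,
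\begin{equation}\label{count}
\#\Big\{u\in\Z:\max_{M\le N}\Big|\sum_{i<M}w_i\one_E(u+a_i)\Big|>L\Big\}\le C\,N|E|\,\frac{\log^2(2L)}{L^2}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{maximal}]
Almost surely, Lemma \ref{L2} holds, and the conclusion of Proposition \ref{finite} holds for all large $N$. Fix such an $\omega$ and put $\kappa=\eta-\varepsilon>0$.

\emph{Step 1: indicator functions.} We claim that for $1<q<2$ and $B\in\mathcal B$,
\begin{equation}\label{restricted}
\nu\{S_N^*\one_B>L\}\le C_q\,N\nu(B)L^{-q}\qquad(N\ge1,\ L>0).
\end{equation}
The function $S_N^*\one_B$ is at most $N$ and vanishes outside a set of measure at most $N\nu(B)$. This proves \eqref{restricted} for $L<1$, and also for any bounded range of $N$.

So let $L\ge1$ and let $N$ be large. Put $\ell=a_N$, so that $2\ell\le N^3$. For $x\in X$ let $E_x=\{y\in[2\ell]:T^yx\in B\}$. For $u\in[\ell]$ we have
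\[
S_N^*\one_B(T^ux)=\max_{M\le N}\Big|\sum_{i<M}w_i\one_{E_x}(u+a_i)\Big|.
\]
If $\rho_N|E_x|\le N^{1+\eta}$, then \eqref{count} applies to $E_x$. Otherwise \eqref{spread} gives
\[
\ell\le\ell\rho_N|E_x|N^{-1-\eta}\le CN^{1-\kappa}|E_x|.
\]
In both cases,
\[
\#\{u\in[\ell]:S_N^*\one_B(T^ux)>L\}\le CN|E_x|\big(L^{-2}\log^2(2L)+N^{-\kappa}\big).
\]
Integrate over $x$ and divide by $\ell$. Since $\int|E_x|\,d\nu=2\ell\nu(B)$, we obtain
\begin{equation}\label{log3}
\nu\{S_N^*\one_B>L\}\le CN\nu(B)L^{-2}\log^3(2L)
\end{equation}
for $1\le L\le N^{\kappa/2}$. For $L>N^{\kappa/2}$ we have $\log N\le C\log L$, so \eqref{log3} follows from Lemma \ref{L2} and Chebyshev's inequality. This proves \eqref{restricted}.

\emph{Step 2: general functions.} After splitting $g$ into four non-negative parts and rescaling, we may assume that $g\ge0$ and $t=1$. Put $g_0=g\one_{\{g<1\}}$. Then $S_N^*g=S_N^*g_0$ outside a set of measure at most $N\nu\{g\ge1\}$. Binary expansion gives $g_0=\sum_{j\ge1}2^{-j}\one_{B_j}$ with $B_j\in\mathcal B$.

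Choose $q\in(p,2)$, and put $\theta=p/q$ and $c=2^{1-\theta}-1$. At a point where $S_N^*\one_{B_j}\le c2^{\theta j}$ for all $j$, we have $S_N^*g_0\le c\sum_{j\ge1}2^{-(1-\theta)j}=1$. Hence, by \eqref{restricted},
\[
\nu\{S_N^*g_0>1\}\le CN\sum_{j\ge1}2^{-pj}\nu(B_j)\le CN\int g_0^p\,d\nu .
\]
Adding $N\nu\{g\ge1\}$ gives \eqref{kolm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By countability we may fix $P$. Choose $n_0\ge1$ such that $P$ is strictly increasing on $[n_0,\infty)$. We check \eqref{spread} for the sequence $P(n+n_0)$. For $\deg P=1$ it follows from $\rho_N\le N$. If $P(n)=\alpha n^2+\beta n+P(0)$ with $\alpha\neq0$, then
\[
P(n)-P(n')=(n-n')\big(\alpha(n+n')+\beta\big).
\]
A solution of $P(n)-P(n')=h\ne0$ is thus determined by the divisor $n-n'$ of $h$. As $|h|=O(N^2)$, the divisor bound gives $\rho_N=O(N^\varepsilon)$ for every $\varepsilon>0$, and \eqref{spread} follows.

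Apply Theorem \ref{maximal} to the times $P(n+n_0)$ and the weights $w_{n+n_0}$. The terms with $n<n_0$ satisfy
\[
\nu\Big\{\sum_{n<n_0}|g|\circ T^{P(n)}>\frac t2\Big\}\le n_0\,\nu\Big\{|g|>\frac t{2n_0}\Big\}\le4n_0^3\int\min\Big(1,\frac{|g|}t\Big)^pd\nu.
\]
So, almost surely, \eqref{kolm} holds for $a_n=P(n)$ and all $p\in(1,2)$.

Take $p\in(r,2)$. For $v\ge0$ we have $\sum_{k\ge0}2^k\min(1,v2^{-k/r})^p\le Cv^r$, as one sees by splitting the sum at $2^k=v^r$. Therefore \eqref{kolm} gives
\[
\sum_{k\ge0}\nu\{S_{2^k}^*g>\lambda2^{k/r}\}\le C\lambda^{-r}\|g\|_r^r\qquad(\lambda>0).
\]
This implies \eqref{weak} and, by the Borel--Cantelli lemma, the convergence almost everywhere.

Finally, integrating \eqref{kolm} against $rt^{r-1}dt$ gives $\|S_Ng\|_r^r\le CN\|g\|_r^r$. For $g\in L^2$ we have $N^{-1/r}\|S_Ng\|_r\to0$ by Lemma \ref{L2}. Convergence in $L^r$ follows by density.
\end{proof}

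\section{A square function inequality}\label{sec-square}

In this section and the next, $N$ exceeds an absolute constant and all constants are absolute. We fix distinct integers $a_0,\dots,a_{N-1}$ and write $A=\{a_0,\dots,a_{N-1}\}$ and $U=[N^3]$. For an integer $s\ge1$ with $\rho_Ns\le N^{1+\eta}$, let $\mathcal E_s$ be the family of $s$-element subsets of $U$, and put
\[
R=N^{1+\eta}/s\ \ge\ \rho_N .
\]
The Euclidean norm on $\R^N$ is written $|v|$, and $w=(w_0,\dots,w_{N-1})$.

A \emph{partition field} $\JJ$ assigns to each $u\in\Z$ a partition $\JJ(u)$ of $[N]$. For $v\in\R^N$ and a finitely supported $\varphi:\Z\to\R$, define
\[
G_\JJ(v,\varphi)(u)=\bigg(\sum_{J\in\JJ(u)}\Big(\sum_{i\in J}v_i\varphi(u+a_i)\Big)^2\bigg)^{1/2}.
\]
For fixed $\JJ$ and $s$, the formula
\[
\NN(v)=s^{-1/2}\max_{E\in\mathcal E_s}\|G_\JJ(v,\one_E)\|_{\ell^2(\Z)}
\]
defines a seminorm on $\R^N$.

\begin{proposition}\label{square}
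Let $\rho_Ns\le N^{1+\eta}$, let $\JJ$ be a deterministic partition field, and let $w$ satisfy \eqref{SG}. Then
\[
\PP\big(\NN(w)>C\sqrt N\big)\le2\exp(-N^{2/5}).
\]
\end{proposition}

We first treat a standard Gaussian vector $\gamma$ in $\R^N$.

\begin{lemma}\label{gauss}
For $s$ and $\JJ$ as in Proposition \ref{square}, we have $\E\,\NN(\gamma)^2\le CN$.
\end{lemma}

\begin{proof}
For $y,y'\in U$, let $\Gamma(y,y')$ be the set of pairs $(i,j)\in[N]^2$ such that $i\ne j$, $y-a_i=y'-a_j$, and $i,j$ lie in the same cell of $\JJ(y-a_i)$. This set has at most $R$ elements, and it is empty when $y=y'$. For a set $\Gamma$ of pairs, put $Q_\Gamma(v)=\sum_{(i,j)\in\Gamma}v_iv_j$. Expanding the squares gives, for $E\in\mathcal E_s$,
\begin{equation}\label{expand}
\|G_\JJ(v,\one_E)\|_{\ell^2}^2=s|v|^2+\sum_{y,y'\in E}Q_{\Gamma(y,y')}(v).
\end{equation}

\emph{Step 1: maxima of quadratic forms.} Call $Q_\Gamma$ \emph{elementary} if $\Gamma\subset\Gamma(y,y')$ for some $y,y'\in U$. If such a $\Gamma$ is non-empty, all its pairs satisfy $a_i-a_j=h$ with the same $h\ne0$. Sort them into two classes by the parity of $\lfloor a_j/h\rfloor$. Within a class, distinct pairs have no common index. Since $\E e^{\lambda\gamma_0\gamma_1}=(1-\lambda^2)^{-1/2}$ for $|\lambda|<1$, the Cauchy--Schwarz inequality gives
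\[
\E e^{\lambda Q_\Gamma(\gamma)}\le(1-4\lambda^2)^{-R/4}\le e^{2R\lambda^2}\qquad(0<\lambda\le1/4).
\]
Let $\mathcal Q$ be a family of at most $e^K$ quadratic forms, where $K\ge1$. Suppose that each is a sum of at most $m^2$ elementary forms in pairwise disjoint sets of variables. By independence and Jensen's inequality, $\E\max_{Q\in\mathcal Q}Q(\gamma)\le K/\lambda+2m^2R\lambda$. The choice $\lambda=\min(1/4,\sqrt{K/(m^2R)})$ yields
\begin{equation}\label{maxQ}
\E\max_{Q\in\mathcal Q}Q(\gamma)\le C\big(K+m\sqrt{RK}\big).
\end{equation}

\emph{Step 2: the case $s\le N^{1-2\eta}$.} Here the cancellation within each pair $(y,y')$ is sufficient, as in \cite{LaV}. Apply \eqref{maxQ} with $m=1$ to the at most $N^6$ forms $Q_{\Gamma(y,y')}$. By \eqref{expand},
\[
\E\,\NN(\gamma)^2\le N+Cs\sqrt R\log N\le N+CN^{1-\eta/2}\log N\le CN .
\]
From now on we assume $s>N^{1-2\eta}$, so that $R<N^{3\eta}$.

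\emph{Step 3: heavy translates.} Put $H=\sqrt{2Rs}$. For $E\in\mathcal E_s$ let
\[
V_E^+=\{u\in\Z:|E\cap(u+A)|>H\},\qquad V_E^-=\{z\in\Z:|E\cap(z-A)|>H\}.
\]
Let $\Sigma=\sum_{u\in V_E^+}|E\cap(u+A)|$, so that $|V_E^+|\le\Sigma/H$. Distinct translates of $A$ share at most $R$ points. By Cauchy--Schwarz,
\[
\Sigma^2\le s\sum_{u,u'\in V_E^+}|E\cap(u+A)\cap(u'+A)|\le s\Sigma+\frac{sR\,\Sigma^2}{H^2}=s\Sigma+\frac{\Sigma^2}2 .
\]
The same argument applies to $-A$. Hence
\begin{equation}\label{heavy}
\sum_{u\in V_E^+}|E\cap(u+A)|\le2s,\qquad\sum_{z\in V_E^-}|E\cap(z-A)|\le2s .
\end{equation}
To a pair $(i,j)\in\Gamma(y,y')$ we attach the two integers
\[
u=y-a_i=y'-a_j,\qquad z=y+a_j=y'+a_i .
\]
Let $\Gamma_E(y,y')$ consist of those pairs for which $u\notin V_E^+$ and $z\notin V_E^-$. Each of the triples $(u,i,j)$ and $(z,i,j)$ determines $(y,y')$. So the discarded pairs contribute to \eqref{expand} at most
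\[
\sum_{u\in V_E^+}\Big(\sum_i|v_i|\one_E(u+a_i)\Big)^2+\sum_{z\in V_E^-}\Big(\sum_i|v_i|\one_E(z-a_i)\Big)^2\le4s|v|^2,
\]
by Cauchy--Schwarz and \eqref{heavy}. Thus
\begin{equation}\label{light}
\NN(v)^2\le5|v|^2+\max_{E\in\mathcal E_s}\frac1s\sum_{y,y'\in E}Q_{\Gamma_E(y,y')}(v).
\end{equation}

The remaining pairs have the following property.
\begin{itemize}
\item[$(*)$] For fixed $y\in E$ and $c\in[N]$, there are at most $2H$ points $y'\in E$ such that $c$ occurs in a pair of $\Gamma_E(y,y')$. The same holds with the roles of $y$ and $y'$ exchanged.
\end{itemize}
Indeed, if $c$ occurs as $i$, then $y'\in E\cap(u+A)$ with $u=y-a_c\notin V_E^+$. If $c$ occurs as $j$, then $y'\in E\cap(z-A)$ with $z=y+a_c\notin V_E^-$. The second statement is symmetric.

\emph{Step 4: sampling.} Let $m=\lceil N^{6\eta}\rceil$. For fixed $E\in\mathcal E_s$, choose $Y_1,\dots,Y_m,Y_1',\dots,Y_m'$ independently and uniformly in $E$. Put
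\begin{align*}
W^+&=V_E^+\cap\{Y_k-a_i:1\le k\le m,\ i\in[N]\},\\
W^-&=V_E^-\cap\{Y_k+a_i:1\le k\le m,\ i\in[N]\}.
\end{align*}
Call the sample \emph{good} if
\begin{enumerate}
\item[(a)] $|W^+|+|W^-|\le m^{3/2}$, and
\item[(b)] no index occurs in both $\Gamma_E(Y_k,Y_l')$ and $\Gamma_E(Y_{k'},Y_{l'}')$ when $(k,l)\ne(k',l')$.
\end{enumerate}
By \eqref{heavy}, $|W^+|+|W^-|$ has mean at most $4m$. So (a) fails with probability at most $4m^{-1/2}$.

For (b), suppose that $l\ne l'$ and condition on all sample points except $Y_{l'}'$. At most $2R$ indices occur in $\Gamma_E(Y_k,Y_l')$. By $(*)$, the probability that one of them occurs in $\Gamma_E(Y_{k'},Y'_{l'})$ is at most $4RH/s$. If $l=l'$, then $k\neq k'$ and we argue with $Y_{k'}$ instead. The probability that the sample is not good is therefore at most
\[
\delta=4m^{-1/2}+\frac{4m^4RH}s\le4N^{-3\eta}+CN^{30\eta-1/2}\le CN^{-3\eta}.
\]

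Let $\mathcal Q$ consist of the zero form and of all the forms
\begin{equation}\label{sampled}
\sum_{k,l=1}^mQ_{\Gamma_E(Y_k,Y_l')}
\end{equation}
that arise from some $E\in\mathcal E_s$ and some good sample. This family is deterministic. The form \eqref{sampled} is determined by the $2m$ sample points together with $W^+$ and $W^-$, without further knowledge of $E$. By (a),
\[
|\mathcal Q|\le1+N^{6m}(mN+1)^{2m^{3/2}}\le\exp(Cm^{3/2}\log N).
\]
By (b) we may apply \eqref{maxQ}. Since $R\ge1$, it gives
\[
\E\max_{Q\in\mathcal Q}Q(\gamma)\le CRm^{7/4}\log N.
\]

Now fix $E$ and $v$, and average \eqref{sampled} over all samples. For a sample that is not good, we bound the value of the form by $m^2R\max_iv_i^2$. This gives
\[
\frac{m^2}{s^2}\sum_{y,y'\in E}Q_{\Gamma_E(y,y')}(v)\le\max_{Q\in\mathcal Q}Q(v)+\delta m^2R\max_iv_i^2 .
\]
The right-hand side does not depend on $E$. Insert this into \eqref{light} with $v=\gamma$. Using $\E\max_i\gamma_i^2\le C\log N$ and $Rs=N^{1+\eta}$, we conclude that
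\[
\E\,\NN(\gamma)^2\le5N+CRs\,(m^{-1/4}+\delta)\log N\le5N+CN^{1-\eta/2}\log N\le CN.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{square}]
We use Talagrand's sub-Gaussian comparison theorem, which combines the majorizing measure theorem \cite{Talagrand} with the tail bound of generic chaining; see \cite[Theorems 8.5.5 and 8.6.1]{Vershynin}. It states the following. Suppose that $\E e^{\langle v,w\rangle}\le e^{|v|^2}$ for all $v\in\R^N$, and let $V\subset\R^N$ be bounded, symmetric and non-empty. Then, for $t\ge0$,
\begin{equation}\label{tal}
\PP\Big(\sup_{v\in V}\langle v,w\rangle>C\,\E\sup_{v\in V}\langle v,\gamma\rangle+Ct\sup_{v\in V}|v|\Big)\le2e^{-t^2}.
\end{equation}
By duality, $\NN=\sup_{v\in V}\langle v,\cdot\rangle$ for such a set $V$, and $\sup_{v\in V}|v|=\sup_{|v|=1}\NN(v)$.

To bound this radius, note that $\sum_h|E\cap(E+h)|^2\le s^3$ for $E\in\mathcal E_s$. By Cauchy--Schwarz, the last sum in \eqref{expand} is at most
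\[
\sum_{i\ne j}|v_i||v_j|\,|E\cap(E+a_i-a_j)|\le|v|^2(Rs^3)^{1/2}.
\]
Hence $\NN(v)^2\le(1+\sqrt{Rs})|v|^2\le N^{3/5}|v|^2$. The proposition follows from Lemma \ref{gauss} and \eqref{tal} with $t=N^{1/5}$.
\end{proof}

\section{Adapted partitions}\label{sec-models}

To control all partial sums at a point $u$, we want to cut $[N]$ into intervals that each contain few indices $i$ with $u+a_i\in E$. Proposition \ref{square} allows a union bound over almost $\exp(N^{2/5})$ partition fields, but there can be far more sets $E$ than that. We therefore replace $E$ by a function taken from a short list.

For $\varphi:\Z\to[0,1]$ supported in $U$, put
\[
D_\varphi(u,i)=\sum_{j=0}^{i}\varphi(u+a_j)\qquad(u\in\Z,\ i\in[N]).
\]
For $b\in\N$, let $\JJ_{\varphi,b}(u)$ be the partition of $[N]$ into the level sets of the non-decreasing map $i\mapsto\lfloor2^{-b}D_\varphi(u,i)\rfloor$. Its cells are intervals. If $J=\{i_1,\dots,i_2\}$ is a cell of $\JJ_{\varphi,0}(u)$, then
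\begin{equation}\label{cellmass}
\sum_{i\in J}\varphi(u+a_i)=\varphi(u+a_{i_1})+D_\varphi(u,i_2)-D_\varphi(u,i_1)<2 .
\end{equation}
Define
\[
\Delta_{E,\varphi}(u)=\bigg(\sum_{J\in\JJ_{\varphi,0}(u)}\Big(\sum_{i\in J}(\one_E-\varphi)(u+a_i)\Big)^2\bigg)^{1/2}.
\]
We say that $\varphi$ is a \emph{model} of $E\in\mathcal E_s$ if
\[
\sum_y\varphi(y)=s\qquad\text{and}\qquad\|\Delta_{E,\varphi}\|_{\ell^2}^2\le4Ns .
\]
This notion does not involve the weights $w_i$.

\begin{lemma}\label{models}
If $\rho_Ns\le N^{1+\eta}$, there is a family $\Phi_s$ of at most $\exp(N^{1/10})$ functions which contains a model of every $E\in\mathcal E_s$.
\end{lemma}

The proof uses the fact that conditioning on a few samples makes most pairs of coordinates nearly uncorrelated. This is known as the pinning lemma; see Montanari \cite{Montanari} and Raghavendra and Tan \cite{RT}. We prove the form that we need.

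\begin{proof}
Let $m=\lceil N^{3\eta}\rceil$. We claim that for every non-empty $\mathcal E\subset\mathcal E_s$, some list of at most $N^{3m}$ functions contains a model for at least half of the members of $\mathcal E$. Granting this, remove those members and repeat. Since $|\mathcal E_s|\le2^{N^3}$, nothing is left after $N^3+1$ rounds. As $(N^3+1)N^{3m}\le\exp(N^{1/10})$, the lemma follows.

To prove the claim, choose $E$ uniformly in $\mathcal E$. Given $E$, choose $Y_1,Y_2,\dots$ independently and uniformly in $E$. The conditional Shannon entropies $h_k=\mathsf H(Y_{k+1}\mid Y_1,\dots,Y_k)$ lie in $[0,3\log N]$. By exchangeability, their differences are conditional mutual informations:
\[
h_k-h_{k+1}=\mathsf I(Y_{k+1};Y_{k+2}\mid Y_1,\dots,Y_k).
\]
Hence there is $0\le k<m$ for which this quantity is at most $3m^{-1}\log N$. Fix such a $k$, and put
\[
\mathbf Y=(Y_1,\dots,Y_k),\qquad\varphi(y)=\E(\one_E(y)\mid\mathbf Y).
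\]
Then $0\le\varphi\le1$ and $\sum_y\varphi(y)=s$, and there are at most $N^{3m}$ possibilities for the function $\varphi$.

Given $\mathbf Y$, the pair $(Y_{k+1},Y_{k+2})$ takes the value $(y,y')$ with probability $s^{-2}\E(\one_E(y)\one_E(y')\mid\mathbf Y)$, and both its marginals are $\varphi/s$. Pinsker's inequality, followed by Jensen's inequality, gives
\begin{equation}\label{pinsker}
\E\sum_{y,y'\in U}\big|\Cov(\one_E(y),\one_E(y')\mid\mathbf Y)\big|\le s^2\Big(\frac{6\log N}m\Big)^{1/2}.
\end{equation}
The partition field $\JJ_{\varphi,0}$ is a function of $\mathbf Y$. Therefore
\[
\E\big(\|\Delta_{E,\varphi}\|_{\ell^2}^2\mid\mathbf Y\big)=\sum_u\sum_{J\in\JJ_{\varphi,0}(u)}\sum_{i,j\in J}\Cov\big(\one_E(u+a_i),\one_E(u+a_j)\mid\mathbf Y\big).
\]
The terms with $i=j$ add up to at most $N\sum_y\varphi(y)=Ns$. Among the other terms, each pair $(y,y')$ occurs at most $R$ times as $(u+a_i,u+a_j)$. By \eqref{pinsker},
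\[
\E\|\Delta_{E,\varphi}\|_{\ell^2}^2\le Ns+Rs^2\Big(\frac{6\log N}m\Big)^{1/2}\le Ns+sN^{1-\eta/2}\sqrt{6\log N}\le2Ns .
\]
By Markov's inequality, $\varphi$ is a model of $E$ with probability at least $1/2$. Since $E$ is uniform in $\mathcal E$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
Apply Proposition \ref{square} to the deterministic fields $\JJ_{\varphi,b}$, for all $1\le s\le N^{1+\eta}/\rho_N$, all $\varphi\in\Phi_s$ and all $b\in[N]$. The total probability of failure is at most
\[
2N^3\exp(N^{1/10}-N^{2/5})\le N^{-2}.
\]
Suppose that no failure occurs. Let $E\subset U$ be non-empty, with $s=|E|$ and $\rho_Ns\le N^{1+\eta}$, and let $\varphi\in\Phi_s$ be a model of $E$. Writing $G_b=G_{\JJ_{\varphi,b}}(w,\one_E)$, we have
\begin{equation}\label{bounds}
\|G_b\|_{\ell^2}\le C\sqrt{Ns}\quad(b\in[N]),\qquad\|\Delta_{E,\varphi}\|_{\ell^2}\le2\sqrt{Ns}.
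\end{equation}
The left-hand side of \eqref{count} is at most $Ns$, and it vanishes for $L>N$. So we may assume $4\le L\le N$. Put $B=\lceil2\log_2L\rceil\le N$.

Since $\sum_uD_\varphi(u,N-1)=Ns$, at most $Ns/L^2$ integers $u$ satisfy $D_\varphi(u,N-1)\ge L^2$. Let $u$ be any other integer, let $1\le M\le N$, and put $t=\lfloor D_\varphi(u,M-1)\rfloor$. Then $t<2^B$, and $[M]$ is the disjoint union of
\[
I=\{i\in[N]:D_\varphi(u,i)<t\}
\]
and a subset of the cell $J=\{i:\lfloor D_\varphi(u,i)\rfloor=t\}$ of $\JJ_{\varphi,0}(u)$.

The real interval $[0,t)$ is a disjoint union of intervals of the form $[2^bk,2^b(k+1))$, with $k\in\N$ and distinct values of $b\in[B]$. Hence $I$ is a disjoint union of cells, with at most one cell taken from each $\JJ_{\varphi,b}(u)$, $b\in[B]$. It follows that
\[
\Big|\sum_{i\in I}w_i\one_E(u+a_i)\Big|\le\sum_{b<B}G_b(u).
\]
For the remaining indices we use $|w_i|\le1$ and \eqref{cellmass}:
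\[
\Big|\sum_{i\in[M]\setminus I}w_i\one_E(u+a_i)\Big|\le\sum_{i\in J}\one_E(u+a_i)\le2+\Delta_{E,\varphi}(u).
\]
Neither of the final bounds depends on $M$. Thus, if $u$ is counted in \eqref{count}, then
\[
\Delta_{E,\varphi}(u)+\sum_{b<B}G_b(u)>L-2\ge L/2 .
\]
By \eqref{bounds} and Chebyshev's inequality, there are at most $CB^2Ns/L^2$ such integers $u$. Together with the $Ns/L^2$ integers set aside, this proves \eqref{count}.
\end{proof}

\section{Optimality and generalization}

\subsection{Optimality}
Neither the rate nor the range of $r$ in Theorem \ref{main} can be improved. The examples are the classical ones for independent variables.

\begin{proposition}\label{optimal}
Let $P$ be admissible and let $\omega\in\Omega$.
\begin{enumerate}
\item[(i)] If $1\le r<2$ and $0<b_N=o(N^{1/r})$, there are a system and $g\in L^r(\nu)$ such that $\limsup_N|S_Ng|/b_N=\infty$ almost everywhere.
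\item[(ii)] There are a system and $g\in L^\infty(\nu)$ such that $\limsup_N|S_Ng|/\sqrt N=\infty$ almost everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T$ be the shift on $[0,1]^\N$ with the product Lebesgue measure, and let $g$ depend only on the coordinate $x_0$. Then the functions $g\circ T^{P(n)}$, for $n$ large, are independent. Also $|w_n|\ge\min(\sigma,1-\sigma)>0$ for all $n$.

For (i), put $c_n=\max(b_n,b_{n+1})$. For $j\ge1$ choose $N_j\ge2^j$ such that $c_n\le4^{-j}N_j^{1/r}$ for $1\le n\le N_j$. Take disjoint sets $B_j\subset[0,1]$ of measure $1/N_j$, and let
\[
g(x)=\sum_{j\ge1}2^{-j}N_j^{1/r}\one_{B_j}(x_0).
\]
Then $g\in L^r$. For every $K>0$ we have $\sum_n\nu\{g>Kc_n\}\ge\sum_{j:\,2^j>K}1=\infty$. By the second Borel--Cantelli lemma, $\limsup_n|S_{n+1}g-S_ng|/c_n=\infty$ almost everywhere, and (i) follows.

For (ii), let $g=\pm1$ with equal probabilities and apply Kolmogorov's law of the iterated logarithm.
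\end{proof}

The centering is also necessary at $r=1$. For $\omega\in\Omega_0$ and $g\in L^1(\nu)$, Theorem \ref{main} says that the difference between
\[
\frac1N\sum_{n<N}\xi_n(\omega)g(T^{n^2}x)\qquad\text{and}\qquad\frac\sigma N\sum_{n<N}g(T^{n^2}x)
\]
tends to zero almost everywhere. For the functions constructed in \cite{BM}, the second sequence diverges on a set of positive measure, and hence so does the first.

\subsection{Other weights and other times}
The deduction of Theorem \ref{main} from \eqref{kolm} and Lemma \ref{L2} used neither the determinantal structure nor the polynomial. We have therefore also proved the following.

\begin{theorem}
Let $(w_n)$ be real random variables satisfying \eqref{SG}. Let $(a_n)$ be a sequence in $\N$ which, after deleting finitely many initial terms, is strictly increasing and satisfies \eqref{spread}. Then almost surely, for every system, every $1\le r<2$ and every $g\in L^r(\nu)$, we have $N^{-1/r}S_Ng\to0$ almost everywhere and in $L^r(\nu)$, and \eqref{weak} holds.
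\end{theorem}

By the Azuma--Hoeffding estimate, \eqref{SG} holds for every martingale difference sequence bounded by $1$, and in particular for independent random signs. The hypothesis on $(a_n)$ holds for $a_n=P(p_n)$, where $P$ is admissible of degree at most $2$ and $p_0<p_1<\cdots$ are the primes. Indeed, $p_N=O(N\log N)$, and the bounds for $\rho_N$ in the proof of Theorem \ref{main} apply unchanged. Condition \eqref{spread} fails for polynomials of degree at least $3$, and for these we have only Theorem \ref{alldegrees}.

\end{document}
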